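# On Consistency of Epanechnikov Mean Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Epanechnikov Mean Shift moves each data point to a mode of a kernel density estimate and groups the points that reach the same mode. It is known to stop after finitely many steps, but the theory linking Mean Shift to the clusters of the underlying density requires a smooth kernel. We determine when the method finds those clusters, for $M$ samples in $\mathbb R^d$ and every vanishing bandwidth $w$ of at least the optimal order $M^{-1/(d+4)}$. The algorithm is *inconsistent* in every dimension, for every density satisfying standard regularity conditions. If end points within a distance $r\to0$ are merged, it becomes consistent *if and only if* $rMw^{d+3}\to\infty$. The cause is a cloud of spurious modes around each nondegenerate critical point of the density, including saddle points and minima. We show that the expected size of the cloud is asymptotically an explicit constant times $w^{-2d}$. For $d\ge2$ this is also its typical order, and at the optimal bandwidth its limit law is a local time of a Gaussian field. For $d\ge5$, the optimal kernel at the optimal bandwidth therefore produces more modes than there are data points.

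## 1 Introduction

A probability density $p$ defines its own clustering: two points belong together if gradient ascent on $p$ takes them to the same mode [10, 6]. Mean Shift [10, 7, 8] estimates this partition by climbing a kernel density estimate (KDE) in place of $p$. Its simplest version repeatedly replaces a point by the average of the data within distance $w$. This version climbs the KDE built from the Epanechnikov kernel, which is optimal for mean integrated squared error [9].

On a fixed data set, convergence of the iteration is understood. Huang, Fu and Sidiropoulos [15] proved that, with a tie-breaking rule, it terminates at a strict local maximum of the KDE. Yamasaki and Tanaka [24] treat a large class of smoother kernels. The algorithm in [15] reports one cluster for each distinct end point and interprets the end points as cluster centroids. This leaves open whether the reported clusters are those of $p$.

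For smooth kernels the answer is positive [2, 3]. Near a true mode, a smooth KDE has a bounded number of modes when $w\asymp M^{-1/(d+4)}$, and a single mode for larger bandwidths [17, 16]. These arguments use derivatives of the kernel that the Epanechnikov kernel lacks. That kernel is known to create extra modes. In one dimension their number is not monotone in the bandwidth [13]. Hoover et al. [14] observe many of them numerically, count them for data on a grid, and bound their number for uniform samples by an exponential in the number of points per window. Merging nearby end points, typically with tolerance $w$, is common practice [8]. To our knowledge, it has not been determined whether merging is necessary or which tolerances suffice.

The main contribution of this paper is an answer to both questions. Theorem 1 shows that the tolerance must be of larger order than $1/(Mw^{d+3})$, and that any vanishing tolerance of larger order works. Theorems 2 and 3 describe the spurious modes responsible: their expected number, their typical number, and a limit law.

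Theorem 2 is a calculation of Kac–Rice type. Such calculations have been used for Gaussian KDEs [12] and, together with local limit approximations, for spurious minima of a nonsmooth empirical risk [23]. An expectation says little about a typical sample or about where the iterates go, so Theorems 1 and 3 need other arguments. The latter uses Berman's Fourier method for local times [4, 11], local nondeterminism [18], and a search for good scales in the spirit of Talagrand [20].

### 1.1 Illustrative Example

Let $p$ be the standard Gaussian density, so that there is one cluster. Theorem 2 says that the expected number of KDE modes near the origin is asymptotic to $((d+2)/w^2)^d$. The table gives orders of magnitude for two standard bandwidths. The first is the order targeted by least-squares cross-validation [19], and the second is suited to estimating $\nabla p$.

| Bandwidth $w$ | Modes near the origin | Critical tolerance | No merging | Merging at distance $w$ |
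|---|---|---|---|---|
| $M^{-1/(d+4)}$ | $M^{2d/(d+4)}$ | $M^{-1/(d+4)}$ | inconsistent | inconsistent |
| $M^{-1/(d+6)}$ | $M^{2d/(d+6)}$ | $M^{-3/(d+6)}$ | inconsistent | consistent |

In the inconsistent cases, two groups that each hold a fixed fraction of the data are separated, with a probability that does not vanish as $M$ grows. These results concern fixed $d$ and shrinking $w$. They do not conflict with the experiments in [15], where $d=100$ and one window covers a whole cluster.

## 2 Background: KDE and Mean Shift

### 2.1 Kernel Density Estimation

Let $x_1,\dots,x_M$ be independent samples from $p$. Write $B(z,r)$ for an open ball, $B_r=B(0,r)$, and $V$ for the volume of $B_1$. The KDE and its mean are

$$\hat p(z)=\frac1M\sum_{m=1}^M K_E(z-x_m;w),\qquad K_E(z;w)=\frac{d+2}{2Vw^d}\Big[1-\frac{|z|^2}{w^2}\Big]_+,\qquad p_w=\mathbb E\hat p .$$

We make the following assumptions. The second is needed only in Section 4.

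* **(A1)** $p$ is $C^3$, and $p$ and its derivatives up to order three are bounded.
* **(A2)** $p$ has local maxima $\mu_1,\dots,\mu_K$ with invertible Hessians, whose basins under the flow $\dot z=\nabla p(z)$ have total probability one.
* **(A3)** $w=w_M$ is nonrandom, $w\to0$, and $\liminf Mw^{d+4}>0$.

The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ stand for constants independent of $M$. We write $\|\cdot\|_q$ for the $L^q$ norm. Three scales will appear:

$$\kappa=Mw^d,\qquad \rho=\frac1{Mw^{d+3}},\qquad \sigma=\sqrt{\rho w}=\frac1{\sqrt{Mw^{d+2}}}.$$

By (A3), $\rho\lesssim\sigma\lesssim w$ and $\kappa\gtrsim\max(w^{-4},M^{4/(d+4)})$. All our claims can be checked along subsequences, so we may assume that $\rho/w$ converges. In **Case I** the limit is zero, and $\rho\ll\sigma\ll w$. In **Case II** it is positive, and $\rho\asymp\sigma\asymp w$.

Call $\mu$ a *regular critical point* if $p(\mu)>0$, $\nabla p(\mu)=0$, and $H_\mu=\nabla^2p(\mu)$ is invertible. By (A1), $\nabla p_w-\nabla p=O(w^2)$ and $\nabla^2p_w-\nabla^2p=O(w)$ uniformly. So for a small fixed $\delta>0$ and large $M$, the function $p_w$ has exactly one critical point $\mu_w$ in $B(\mu,3\delta)$. Moreover $|\mu_w-\mu|\lesssim w^2$, and on this ball

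$$p\gtrsim1,\qquad|\nabla p_w(z)-\nabla p_w(z')|\asymp|z-z'|.\tag{1}$$

Throughout, $\delta$ is at least this small.

### 2.2 Mean Shift

Let $n(z)$ be the number of data points in $B(z,w)$, and put

$$g(u)=u\,\mathbb 1(|u|<1),\qquad F(z)=\beta\sum_{m=1}^M g\Big(\frac{x_m-z}{w}\Big),\qquad \beta=\frac{d+2}{VMw^{d+1}}\asymp\rho w^2.$$

A point $z$ is *smooth* if no data point is at distance exactly $w$ from it. At such points $F=\nabla\hat p$. We have $\mathbb EF=\nabla p_w$, and we write $W=F-\nabla p_w$ for the noise. Averaging the data in $B(z,w)$ is the update

$$z\leftarrow z+\eta(z)F(z),\qquad \eta(z)=\frac{w}{\beta n(z)}.\tag{2}$$

By a *mode* of $\hat p$ we mean a strict local maximum. The modes are exactly the smooth points with $n(z)\ge1$ and $F(z)=0$ [15, Proposition 2].

> **Algorithm 1** (Epanechnikov Mean Shift with tolerance $r\ge0$)
> 1. For each $m$, iterate (2) from $x_m$ until it stops, at a point $z_m$.
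> 2. Join $m$ and $m'$ whenever $|z_m-z_{m'}|\le r$.
> 3. Return the connected components as clusters.

We make three comments.

1. The choice $r=0$ gives Algorithm 1 of [15].
2. Almost surely, no data point is at distance $w$ from the average of a subset of the data, because their difference is either zero or has a density. Ties therefore never arise, and every $z_m$ is a mode [15, Theorem 1].
3. Almost surely, no sphere of radius $w$ passes through $d+1$ data points. Indeed, such points determine a unique sphere, and at most one dilation of the configuration gives it radius $w$.

**Definition 1.** Match some of the returned clusters one-to-one with some of the $K$ basins. The *clustering error* is the smallest fraction, over all matchings, of data points whose cluster is not matched to their basin. The algorithm is *consistent* if this error tends to zero in probability.

This definition is lenient, since it ignores small clusters in the tails of $p$.

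## 3 Function Analysis

We first show that the noise varies by about $\sqrt{\rho\ell}$ over a distance $\ell$. Near a regular critical point the signal $\nabla p_w$ varies by about $\ell$, so the two balance at $\ell=\rho$. Define

$$\langle t\rangle=\max(1,|t|)^{2/3},\qquad \Delta(c,\ell)=\sup_{t\in\mathbb R^d}\frac{|W(c+\ell t)-W(c)|}{\langle t\rangle}.$$

**Lemma 1.** *For any bounded density, any $q\ge2$, $c\in\mathbb R^d$ and $\ell\ge\rho w^4$,*

$$\|W(c)\|_q\le C\sigma,\qquad \|\Delta(c,\ell)\|_q\le C\sqrt{\rho\ell},$$

*where $C$ depends only on $d$, $q$ and the bound on the density. Under (A1), $F\to\nabla p$ and $\eta/w^2\to1/((d+2)p)$ in probability, uniformly on compact subsets of $\{p>0\}$.*

*Proof.* We may take $q\ge2d$. We use the following maximal inequality [22, Theorems 2.6.7 and 2.14.1]. For a VC-subgraph class of functions with envelope $\Phi$,

$$\Big\|\sup_f\Big|\sum_m\big(f(x_m)-\mathbb Ef(x_m)\big)\Big|\Big\|_q\le C\Big\|\Big(\sum_m\Phi(x_m)^2\Big)^{1/2}\Big\|_q ,$$

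where $C$ depends on $q$ and the VC index. If $\Phi\lesssim1$ and $M\mathbb E\Phi^2\lesssim v$ with $v\ge1$, the right side is $O(\sqrt v)$. Each coordinate of $g((x-z)/w)$ is an affine function times the indicator of a ball. These functions form a VC-subgraph class, and still do after a fixed function is subtracted.

For $|z-c|\le\ell\le w$, the differences $g((x-z)/w)-g((x-c)/w)$ have envelope

$$2\cdot\mathbb 1\big(\big||x-c|-w\big|\le\ell\big)+(\ell/w)\,\mathbb 1(|x-c|\le w).$$

We may thus take $v=\kappa\ell/w=\ell/(\rho w^4)\ge1$, which gives

$$\Big\|\sup_{|z-c|\le\ell}|W(z)-W(c)|\Big\|_q\lesssim\beta\sqrt v\asymp\sqrt{\rho\ell}.\tag{3}$$

The envelope $\mathbb 1(|x-c|\le2w)$ similarly gives $\|\sup_{B(c,w)}|W|\|_q\lesssim\beta\sqrt\kappa\asymp\sigma$. A ball of radius $\ell>w$ is covered by $O((\ell/w)^d)$ balls of radius $w$, and $\sigma(\ell/w)^{d/q}\le\sqrt{\rho\ell}$. So (3) also holds for $\ell>w$. Summing (3) over the radii $2^j\ell$ with weights $2^{-2j/3}$ bounds $\Delta$.

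Taking $\ell=1$ gives the uniform convergence of $F$. The same covering argument shows that $|n-\mathbb En|$ is uniformly $O_P(w^{-d/q}\sqrt\kappa)=o_P(\kappa)$ on compact sets. Hence $n/(V\kappa)\to p$, which gives the claim about $\eta$. ∎

Next we record a uniform version of the classical local limit theorem. Let $\varphi_\Sigma$ be the centered Gaussian density with covariance $\Sigma$.

**Lemma 2.** *Let $\nu$ be a density on $B_1$ bounded by a fixed constant, with mean $\bar u$ and covariance $\Sigma$. Let $\nu_k$ be the density of a sum of $k$ independent draws. Uniformly in $\nu$ and $y$, we have $\Sigma\succeq I/C$,*

$$k^{d/2}\nu_k(y)-\varphi_\Sigma\Big(\frac{y-k\bar u}{\sqrt k}\Big)\to0,\qquad\text{and}\qquad\nu_k(y)\le Ck^{-d/2}e^{-|y-k\bar u|^2/(Ck)}\quad(k\ge4).$$

*Proof.* A slab of small constant width has $\nu$-mass at most $1/2$, which bounds $\Sigma$ from below. For any $\xi\ne0$ and phase $\theta$, the points $u\in B_1$ with $\xi^\top u-\theta$ within $\epsilon\min(|\xi|,1)$ of $2\pi\mathbb Z$ have volume $O(\epsilon)$. Taking $\epsilon$ small gives $|\hat\nu(\xi)|\le\exp(-\min(|\xi|^2,1)/C)$. Also $\int|\hat\nu|^2\le C$ by Plancherel's identity.

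Fourier inversion, with a Taylor expansion of $\hat\nu$ at zero, now gives the limit and the bound $\nu_k\le Ck^{-d/2}$ for $k\ge2$. For the last claim, split the sum into two halves. If the sum equals $y$, one half deviates from its mean by at least $|y-k\bar u|/2$. Apply Hoeffding's inequality to that half and the density bound to the other. ∎

The next lemma separates the value of $F$ at a point from the shape of $F$ nearby. Call $B(c,w/2)$ the *core* at $c$. Let $\mathcal G_c$ be the sigma-field generated by the indices of the data points in the core and the positions of all other data points. Let $\Omega_c\in\mathcal G_c$ be the event that the core holds between half and twice its expected number of points.

**Lemma 3.** *The following hold uniformly for $c\in B(\mu,\delta)$ and large $M$.*

1. *$\mathbb P(\Omega_c)\ge1-e^{-\kappa/C}$.*
2. *For $|z-c|\le w/2$, both $n(z)$ and $F(z)-F(c)$ are $\mathcal G_c$-measurable. On $\Omega_c$ we have $\eta(z)\lesssim w^2$.*
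3. *On $\Omega_c$, the conditional density of $F(c)$ given $\mathcal G_c$ is $O(\sigma^{-d})$. For each fixed $A$, it is $\gtrsim\sigma^{-d}$ within distance $A\sigma$ of $\mathbb E[F(c)\mid\mathcal G_c]$.*

*Proof.* Part 1 is Chernoff's bound. Every core point lies in $B(z,w)$ and contributes $\beta(c-z)/w$ to $F(z)-F(c)$, whatever its position. This gives part 2. Given $\mathcal G_c$, the vector $F(c)$ is a constant plus $\beta$ times a sum of $k\asymp\kappa$ independent draws from a bounded density on $B_1$. Since $\beta\sqrt\kappa\asymp\sigma$, part 3 follows from Lemma 2. ∎

We only ever use polynomially many centers $c$. All the corresponding events $\Omega_c$ therefore hold together with probability tending to one.

**Proposition 1.** *Let $\mu$ be a regular critical point.*

1. *All modes of $\hat p$ in $B(\mu,3\delta)$ lie within $O_P(\sigma)$ of $\mu_w$.*
2. *The set of these modes has diameter $O_P(\rho)$.*
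3. $\lim_{R\to\infty}\liminf_M\mathbb P\big(|F(z)|\le d\beta\text{ for some }z\in\bar B(\mu_w,R\sigma)\big)=1$.

*Proof.* By Lemma 1, $Y=|W(\mu_w)|+\Delta(\mu_w,w)$ is $O_P(\sigma)$, and

$$|W(z)|\le Y\langle(z-\mu_w)/w\rangle\quad\text{for all }z.\tag{4}$$

By (1) and (4), a mode at distance $s$ from $\mu_w$ satisfies $s\lesssim Y\max(1,s/w)^{2/3}$. Hence $s\lesssim\max(Y,Y^3/w^2)=O_P(\sigma)$. This proves part 1, and part 2 in Case II.

In Case I, fix large $R$ and $A$. For each $\ell=2^jA\rho\le2R\sigma$ with $j\ge0$, cover $B(\mu_w,R\sigma)$ by $O((R\sigma/\ell)^d)$ balls $B(c,\ell)$. Suppose two modes are at a distance in $[\ell,2\ell)$, and one of them lies in $B(c,\ell)$. Put $D=\sup_{B(c,3\ell)}|W-W(c)|$, which is $\mathcal G_c$-measurable for large $M$. Since $F$ vanishes at both modes, (1) gives $\ell\lesssim D$, and then $|F(c)|\lesssim\ell+D\lesssim D$. By Lemma 3 and (3),

$$\mathbb P(\Omega_c,\ |F(c)|\le CD)\lesssim\sigma^{-d}\,\mathbb ED^d\lesssim\sigma^{-d}(\rho\ell)^{d/2}.$$

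The sum over all balls and all $j$ is $O(R^dA^{-d/2})$. Choosing first $R$ and then $A$ large proves part 2.

For part 3, (4) gives $|F(z)-H_\mu(z-\mu_w)|\le CR^{2/3}Y+o(\sigma)$ on $B(\mu_w,2R\sigma)$. For large $R$, with probability close to one, the map $z\mapsto z-H_\mu^{-1}F(z)$ thus sends this ball into $\bar B(\mu_w,R\sigma)$. By Brouwer's theorem, the average of $F$ over balls of any small radius has a zero in $\bar B(\mu_w,R\sigma)$. Let $z$ be a limit point of these zeros as the radius shrinks. At most $d$ data points are at distance $w$ from $z$, so nearby values of $F$ differ from $F(z)$ by at most $d\beta+o(1)$. Hence $|F(z)|\le d\beta$. ∎

## 4 Consistency of Epanechnikov Mean Shift

Spurious modes do no harm unless they attract a substantial part of the data. We first describe a shape of $F$ that captures a whole cone of starting points.

Let $H$ be symmetric positive definite, with smallest eigenvalue $\lambda$ and a corresponding unit eigenvector $e$. For $t\in\mathbb R^d$, write $a=e^\top t$ and $b=|t-ae|$.

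**Lemma 4.** *Let $\bar a\ge3$. Suppose that on the cone $\{1\le a\le\bar a,\ b\le a\}$ we have $0<\eta(t)\le1/(10\|H\|)$ and*

$$|f(t)+Ht-2\lambda e|\le\frac\lambda{50}\Big(a^{2/3}+\frac{a^2}{\bar a}\Big).\tag{5}$$

*Then the iterates of $t\leftarrow t+\eta(t)f(t)$ stay in this cone whenever they start in it with $b\le a/4$. Every zero of $f$ in the cone is within $1/10$ of $2e$.*

*Proof.* Put $s=a^{2/3}+a^2/\bar a\le2a$ and

$$\psi(a)=\frac a2+\frac{a^{2/3}}4-\frac{a^2}{4\bar a}.$$

On $[1,\bar a]$ we have $a/4\le\psi\le a$, $0\le\psi'\le1$, and $\psi-a\psi'\ge s/12$. We show that the set $\{1\le a\le\bar a,\ b\le\psi(a)\}$ is invariant.

With $\theta=\eta\lambda\le1/10$, the next iterate satisfies

$$|a^+-a+\theta(a-2)|\le\theta s/50,\qquad b^+\le(1-\theta)b+\theta s/50.$$

The first inequality gives $1\le a^+\le\bar a$ and $|a^+-a|\le1.04\,\theta a$. Between $a$ and $a^+$ we have $|\psi''|\le s/(2a^2)$, so the remainder in the first-order expansion of $\psi(a^+)$ is at most $\theta s/30$. Therefore

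$$\psi(a^+)-b^+\ge\theta(\psi-a\psi')+2\theta\psi'-\frac{\theta s}{25}-\frac{\theta s}{30}\ge0 .$$

At a zero of $f$, (5) gives $\lambda|t-2e|\le|H(t-2e)|\le\lambda a/25$. This forces $a\le2.1$ and $|t-2e|\le1/10$. ∎

We now show that the noise produces two such cones, back to back, with a probability that does not vanish.

**Proposition 2.** *Let $\mu=\mu_1$, and let $\delta$ be small enough, depending only on $p$. Fix any sufficiently large $R$, and put $\ell=R\rho$ and $\bar a=\delta/\ell$. With probability bounded away from zero, there is a center $c\in\bar B(\mu_w,\sigma)$ such that*

$$f(t)=F(c+\ell t)/\ell,\qquad H=-\nabla^2p_w(c)$$

*satisfy (5) for both an eigenvector $e$ and its negative.*

*Proof.* Let $\lambda_*$ be the smallest eigenvalue of $-H_\mu$, so that $\lambda\to\lambda_*$ uniformly in $c$. Put $\epsilon=\lambda_*/1000$ and $\mathcal C=\{|a|\ge1,\ b\le|a|\}$. Taylor's theorem gives

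$$f(t)+Ht=\frac{\nabla p_w(c)+W(c+\ell t)}\ell+O(\ell|t|^2).$$

On $\mathcal C$ the last term is $O(\delta a^2/\bar a)$. For small $\delta$ it thus suffices to obtain

$$\Big|\frac{\nabla p_w(c)+W(c+\ell t)}\ell-2\lambda\operatorname{sign}(a)e\Big|\le3\epsilon\langle t\rangle\quad\text{on }\mathcal C.\tag{6}$$

*Step 1: a perturbation of the density.* For each $c$ we construct a function $\pi\ge0$ with

$$\alpha=\int\pi=o(\ell),\qquad \sup\pi\to0,\qquad M\int\frac{\pi^2}p\le C_R,$$

such that $h(t)=\ell^{-1}\nabla(\pi*K_E(\cdot;w))(c+\ell t)$ satisfies

$$h(0)=0,\qquad|h|\le C,\qquad|h(t)-2\lambda\operatorname{sign}(a)e|\le\epsilon\langle t\rangle\ \text{ on }\mathcal C.\tag{7}$$

The bound $|h|\le C$ implies the last inequality for $|t|>T$, where $T\ge1$ is a large constant. So only $|t|\le T$ needs checking.

In Case II, take $\pi(x)=\ell^2\Psi((x-c)/\ell)$ with $\Psi(t)=2\lambda|a|\,\vartheta(t/T)$. Here $\vartheta\ge0$ is smooth, even, compactly supported, and equal to one on $B_2$. Then $h=\nabla\Psi*K_E(\cdot;w/\ell)$ is odd and bounded independently of $T$. For large $R$ we have $w/\ell\le1$, so $h=2\lambda\operatorname{sign}(a)e$ on $\mathcal C\cap\bar B_T$. Finally, $\alpha\lesssim\ell^{d+2}$ and $M\int\pi^2/p\lesssim M\ell^{d+4}\lesssim R^{d+4}$.

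In Case I, spread the mass $\alpha=4\lambda V\ell w^{d+1}/(d+2)$ uniformly over the two thin caps

$$S_\pm=\{c+su:\ w<s<w+\ell/4,\ |u|=1,\ |u\mp e|\le\theta\},$$

where $\theta\le1/(4T)$ is a small constant. Then $h(t)$ is $4\lambda$ times the average of $g((x-c-\ell t)/w)$ over $x\in S_+\cup S_-$. So $h(0)=0$ and $|h|\le4\lambda$.

Let $a\ge1$ and $|t|\le T$. Then $\pm u^\top t\ge3/4$ on $S_\pm$, and

$$|su-\ell t|^2-w^2=2w(s-w-\ell u^\top t)+O(\ell^2).$$

Since $\ell/w\to0$, the ball $B(c+\ell t,w)$ contains $S_+$ and misses $S_-$. Hence $|h(t)-2\lambda e|\le2\lambda\theta+o(1)\le\epsilon$. The case $a\le-1$ is symmetric. The caps have volume $\asymp\ell w^{d-1}$, so $\sup\pi\asymp w^2$ and $M\int\pi^2/p\lesssim M\ell w^{d+3}=R$.

*Step 2: change of measure.* Under the density $\tilde p=(1-\alpha)p+\pi$, the mean of $F(c+\ell t)$ is $\nabla p_w(c+\ell t)+\ell h(t)+o(\ell)$. Apply Lemma 1 to $\tilde p$, noting that $\sqrt{\rho\ell}=\ell/\sqrt R$. For large $R$, with probability at least $1/2$ under $\tilde p$,

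$$|W(c+\ell t)-W(c)-\ell h(t)|\le\epsilon\ell\langle t\rangle\quad\text{for all }t.\tag{8}$$

In Case II we have $\sigma\lesssim\ell/R$, so we may include $|W(c)|\le\epsilon\ell$ in this event.

By Cauchy–Schwarz, every event $E$ satisfies $\tilde{\mathbb P}(E)^2\le\mathbb P(E)(1+\int\pi^2/p)^M$. Our event therefore has probability at least $\gamma_0=e^{-C_R}/4$ under $p$. In Case II, taking $c=\mu_w$ gives (6) and ends the proof.

*Step 3: finding the center in Case I.* Here the location of the modes fluctuates by $\sigma\gg\ell$, so no fixed center will do. Constants may now depend on $R$.

Let $A_c\in\mathcal G_c$ be the event that (8) holds for $|\ell t|\le w/2$, and let $E_c=A_c\cap\{|F(c)|\le\epsilon\ell\}$. Since $\|F(c)\|_2\lesssim\sigma$, we have $|\mathbb E[F(c)\mid\mathcal G_c]|\le C\sigma$ outside an event of probability $\gamma_0/2$. The lower bound in Lemma 3 gives $\mathbb P(E_c)\gtrsim(\ell/\sigma)^d$.

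Suppose $E_c$ and $E_{c'}$ both hold, with $c'=c+\ell t$. Then (1), (7) and (8) give $|t|\lesssim\langle t\rangle$, so $|c-c'|\le C\ell$. The events $E_c$ are thus disjoint when $c$ runs over a grid of spacing $2C\ell$ in $B(\mu_w,\sigma)$. The grid has $\gtrsim(\sigma/\ell)^d$ points, so their union has probability bounded away from zero.

On $E_c$, (6) holds for $|\ell t|\le w/2$. For $|\ell t|>w/2$, (4) bounds the left side of (6) by

$$C\,\frac{\sigma+Y}{\ell}\Big(\frac{\ell|t|}w\Big)^{2/3}+2\lambda=o_P(1)\langle t\rangle,$$

simultaneously for all $c$. Here we used $\sigma\ell^{-1/3}w^{-2/3}\le(\rho/w)^{1/6}\to0$ and $w/\ell\to\infty$. ∎

**Theorem 1.** *Assume (A1)–(A3), let $d\ge1$, and let $r=r_M\ge0$ tend to zero. Algorithm 1 is consistent if and only if*

$$rMw^{d+3}\to\infty .$$

*More precisely:*

1. *If $r/\rho\to\infty$, the clustering error tends to zero in probability. The end points of the cluster matched to $\mu_k$ lie within $O_P(w^2+\sigma)$ of $\mu_k$.*
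2. *There is $\epsilon_0>0$, depending only on $p$, such that $\liminf\mathbb P(\text{error}\ge\epsilon_0)>0$ along any subsequence on which $r/\rho$ is bounded. This includes $r=0$.*

*Proof.* Take $\delta$ so small that each $\bar B(\mu_k,3\delta)$ lies in the basin of $\mu_k$ and $\nabla^2p$ is negative definite on it.

For part 1, let $U$ be a compact subset of the basin of $\mu_k$. The flow takes $U$ into $B(\mu_k,\delta/2)$ in a finite time, and its orbits up to that time form a compact subset of $\{p>0\}$. By Lemma 1, on a neighborhood of that set, (2) is an Euler scheme with steps $\asymp w^2$ for the field $\nabla p+o_P(1)$. By Gronwall's inequality, with probability tending to one, all iterates started in $U$ reach $B(\mu_k,\delta)$. They remain there, since on this ball

$$|z+\eta F(z)-\mu_k|\le(1-\eta/C)|z-\mu_k|+\eta\,o_P(1).$$

By Proposition 1, with probability tending to one, the modes in $B(\mu_k,3\delta)$ are within $r$ of each other and farther than $r$ from all other modes. The data points ending at these modes then form exactly one cluster, which contains all data points in $U$. Compact subsets exhaust the basins in probability, so the error tends to zero. The rate follows from Proposition 1 and $|\mu_w-\mu_k|\lesssim w^2$.

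For part 2, apply Proposition 2 with $R$ so large that $r<\ell/2$. By Lemma 1, the step-size condition of Lemma 4 holds with probability tending to one. On the resulting event, consider the balls

$$U_\pm=B(c\pm\tfrac34\delta e,\ \delta/10).$$

They lie in the basin of $\mu_1$, and their points satisfy the starting condition of Lemma 4 for $\pm e$. So every data point in $U_\pm$ ends within $\ell/10$ of $c\pm2\ell e$.

The cone in Lemma 4 contains $B(2e,1)$. Hence no mode is at a distance strictly between $\ell/10$ and $\ell$ from $c+2\ell e$. No chain of end points with steps at most $r$ crosses this annulus, so no cluster meets both $U_+$ and $U_-$.

By the uniform law of large numbers for balls, with probability tending to one each of $U_\pm$ holds at least $\epsilon_0M$ data points, where $\epsilon_0$ depends only on $p$ and $\delta$. Under any matching, all points in one of the two balls are mislabeled. ∎

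We remark that the customary tolerance $r=w$ is consistent exactly when $Mw^{d+4}\to\infty$, so it fails at the bandwidth order that is optimal for density estimation. With $r=w\asymp M^{-1/(d+6)}$, the algorithm is consistent and locates the true modes at the rate $M^{-2/(d+6)}$. This rate is minimax for three times differentiable densities [21].

## 5 Counting the Spurious Modes

Let $\mu$ be any regular critical point, whether a maximum, a saddle point or a minimum. Let $N$ be the number of modes of $\hat p$ in $B(\mu,\delta)$.

**Theorem 2.** *Under (A1) and (A3), for every $d\ge1$,*

$$w^{2d}\,\mathbb EN\to\frac{\big((d+2)p(\mu)\big)^d}{|\det\nabla^2p(\mu)|}.$$

*Proof.* Let $P(z)$ be the probability of $B(z,w)$, and consider the density $\nu^z(u)=w^dp(z+wu)/P(z)$ on $B_1$. A set of $k$ data points defines a mode when these points, and no others, lie within $w$ of their average $z$.

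Write the $k$ points as $z+wu_i$ with $\sum_iu_i=0$. The change of variables to $(z,u_1,\dots,u_{k-1})$ has Jacobian $k^dw^{d(k-1)}$. Summing over subsets gives the exact formula

$$\mathbb EN=\int_{B(\mu,\delta)}\sum_{k\ge1}\binom Mk P(z)^k(1-P(z))^{M-k}\Big(\frac kw\Big)^d\nu^z_k(0)\,dz .$$

The terms with $k\notin[MP(z)/2,2MP(z)]$ contribute $O((M/w)^de^{-\kappa/C})=o(1)$.

The mean of $\nu^z$ is $\bar u(z)=Vw^{d+1}\nabla p_w(z)/((d+2)P(z))$. Substitute $z=\mu_w+\sigma v$, and note that $w\sigma\sqrt\kappa=1$. For fixed $v$, the binomial weights concentrate on $k\sim V\kappa p(\mu)$, and for such $k$,

$$\sqrt k\,\bar u(z)\to Av,\qquad A=\frac{\sqrt{Vp(\mu)}}{(d+2)p(\mu)}H_\mu .$$

The covariance of $\nu^z$ tends to $\Sigma=I/(d+2)$. By Lemma 2, the integrand in $v$, multiplied by $w^{2d}$, tends to $(Vp(\mu))^{d/2}\varphi_\Sigma(Av)$. By Lemma 2 and (1), it is at most $Ce^{-|v|^2/C}$. Dominated convergence gives the limit $(Vp(\mu))^{d/2}/|\det A|$, as claimed. ∎

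A large expectation could come from rare samples. To rule this out, we compare $N$ with an occupation density. From now on $d\ge2$.

Put $\ell=\rho$ in Case I and $\ell=w/8$ in Case II, so that $\ell\asymp\rho$. For nonrandom centers $c=c_M\to\mu$, define

$$X(t)=\frac{F(c+\ell t)-F(c)}\ell,\qquad t\in\bar B_2 .$$

This field is $\mathcal G_c$-measurable. A *cell* is a maximal set of $t$ for which $c+\ell t$ is smooth and its window holds the same data points. On each cell, $X$ is affine with derivative $-I/\eta$. So on $\Omega_c$, for a fixed ball or cube $Q\subseteq B_2$, the image under $X$ of Lebesgue measure on $Q$ has density

$$L_Q(y)=\sum_{t\in Q\text{ in a cell},\ X(t)=y}\eta(c+\ell t)^d .\tag{9}$$

At the level $y_c=-F(c)/\ell$, the sum runs over the modes of $\hat p$ in $c+\ell Q$.

Fix an even Schwartz probability density $\chi$ whose Fourier transform is supported in $B_1$, and put $\chi_\tau=\tau^{-d}\chi(\cdot/\tau)$.

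**Lemma 5.** *For every $R$,*

$$\lim_{\tau\to0}\limsup_{M\to\infty}\mathbb E\Big[\mathbb 1_{\Omega_c}\int_{B_R}|L_Q-L_Q*\chi_\tau|\Big]=0 .$$

*Proof.* Shifting $y$ by $v$ shifts its preimage in each cell by $O(w^2|v|)$. Hence $\int|L_Q(\cdot+v)-L_Q|$ is at most twice the volume of the points of $Q$ within $Cw^2|v|$ of $\partial Q$ or of a cell boundary. A given $t$ is within distance $s$ of a cell boundary with probability $O(Mw^{d-1}\ell s)=O(s/w^4)$. The expected volume is therefore $O(|v|/w^2)$, and for each $A\ge1$,

$$\mathbb E\Big[\mathbb 1_{\Omega_c}\int|L_Q-L_Q*\chi_{w^2/A}|\Big]\le C/A.\tag{10}$$

To handle the frequencies below $A/w^2$, we use the inequality

$$\int\Big(1-\cos\zeta^\top\big(g(u)-g(u-y)\big)\Big)du\gtrsim|y|\,|\zeta|^2\qquad(|y|\le\tfrac12,\ \zeta\text{ in a bounded set}).\tag{11}$$

To prove it, consider $u=sv$ with $|v|=1$, $-v^\top y\ge|y|/2$ and $1-|y|/2<s<1$. There $|u-y|>1$, so $g(u)-g(u-y)=u$. The integral of $1-\cos\zeta^\top v$ over this spherical cap is continuous in $\zeta$ and comparable to $|\zeta|^2$ near zero. It is positive for $\zeta\neq0$ because $d\ge2$. Integrating over $s$ gives (11).

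Now $X(t)-X(t')$ is a sum of $M$ independent copies of a vector $S$ that vanishes with probability at least $1/2$. For an independent copy $S'$,

$$|\mathbb Ee^{i\xi^\top S}|^2=\mathbb E\cos\xi^\top(S-S')\le1-\tfrac12\mathbb E(1-\cos\xi^\top S).$$

Apply (11) with $\zeta=\beta\xi/\ell$ and $|y|=\ell|t-t'|/w$. Since $Mw^{d-1}\beta^2/\ell\asymp1$, we obtain

$$|\mathbb Ee^{i\xi^\top(X(t)-X(t'))}|\le e^{-|\xi|^2|t-t'|/C_A}\qquad(|\xi|\le A/w^2).$$

On $\Omega_c$, the Fourier transform of $L_Q$ is $\int_Qe^{i\xi^\top X(t)}dt$. At these frequencies its second moment is thus at most $C_A\min(1,|\xi|^{-2d})$. Once $w^2/A\le\tau$, Plancherel's identity gives

$$\mathbb E\Big[\mathbb 1_{\Omega_c}\int|L_Q*\chi_{w^2/A}-L_Q*\chi_\tau|^2\Big]\le C_A\int\min(1,|\xi|^{-2d})\min(1,\tau|\xi|)^2\,d\xi .$$

The right side tends to zero with $\tau$. Apply Cauchy–Schwarz on $B_R$, combine with (10), and let $A\to\infty$. ∎

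**Lemma 6.** *In the supremum norm on $\bar B_2$, $X$ converges in distribution to $X_\infty(t)=H_\mu t+G(t)$. Here $G$ is a continuous centered Gaussian field with*

$$\operatorname{Cov}(G(t),G(t'))=\tfrac12\big(\Gamma(t)+\Gamma(t')-\Gamma(t-t')\big).$$

*On $\bar B_4$, the matrix function $\Gamma$ is symmetric, even and Lipschitz. It satisfies $\Gamma(0)=0$, $\Gamma(t)\succeq|t|I/C$, and $\|D^2\Gamma(t)\|\le C/|t|$ for $t\neq0$.*

*Proof.* The mean of $X$ tends uniformly to $H_\mu t$. By (3), the largest oscillation of $X-\mathbb EX$ over a cover by balls of a fixed radius $s$ has $L^q$ norm $O(s^{1/2-d/q})$. With $q>2d$ this gives asymptotic equicontinuity. The summands of $X$ are $O(w^2)$, so Lindeberg's theorem applies, and it remains to compute covariances.

Let $\mathsf C(y)=\int g(u)g(u-y)^\top du$, and let $\Pi$ be the projection onto $y$. Integrating over the intersection of two unit balls gives $\mathsf C(y)=a_1(|y|)\Pi+a_2(|y|)(I-\Pi)$, with

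$$a_1(s)=2V'\int_{s/2}^1x(x-s)(1-x^2)^{\frac{d-1}2}dx,\qquad a_2(s)=\frac{2V'}{d+1}\int_{s/2}^1(1-x^2)^{\frac{d+1}2}dx.$$

Here $V'$ is the volume of the unit ball of $\mathbb R^{d-1}$. Both functions are smooth on $(-2,2)$, and $a_1(0)=a_2(0)$.

The summands of $X$ are supported where $p=p(\mu)+o(1)$, and their means contribute $O(1/M)$ to the covariance. So the covariance converges to the stated form, with $\Gamma(t)$ a positive multiple of

$$\lim_M\frac w\ell\Big(\mathsf C(0)-\mathsf C(\ell t/w)\Big).$$

The regularity of $\Gamma$ follows from the formulas for $a_1$ and $a_2$. The lower bound follows from (11) and $x^2\ge2(1-\cos x)$. ∎

The key fact is that the limit field has positive occupation density at almost every level it reaches.

**Lemma 7.** *Almost surely, the image under $X_\infty$ of Lebesgue measure on $B_2$ has a density $L_\infty$, and $L_\infty(y)>0$ for almost every $y\in X_\infty(\bar B_1)$.*

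*Proof.* For a ball $D$, put $\mathcal E(D)=\int|\int_De^{i\xi^\top X_\infty(t)}dt|^2d\xi$. The lower bound on $\Gamma$ gives $\mathbb E\,\mathcal E(D)\lesssim\iint_{D^2}|t-t'|^{-d/2}<\infty$. So the occupation density on $D$ exists, and the integral of its square is $(2\pi)^{-d}\mathcal E(D)$.

Fix $t_0\in\bar B_1$, a unit vector $e$, and a small $\theta\le1/4$. For $j\ge1$, let $r_j=4^{-j}$ and $D_j=B(t_0+r_je,\theta r_j)$, and put

$$O_j=r_j^{-1/2}\sup_{B(t_0,2r_j)}|X_\infty-X_\infty(t_0)|,\qquad Z_j=r_j^{-3d/2}\mathcal E(D_j).$$

Let $S$ be a set of $J$ indices. We bound the probability that all $O_j$, or all $Z_j$, with $j\in S$ exceed a large constant $A$.

By Dudley's entropy bound, $\mathbb EO_j\le C$. Up to an additive $O(J)$, the sum $\sum_SO_j$ is the supremum of the Gaussian variables

$$\sum_{j\in S}r_j^{-1/2}v_j^\top\big(G(t_j)-G(t_0)\big),\qquad|v_j|=1,\quad t_j\in B(t_0,2r_j).$$

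Since $\Gamma$ is Lipschitz, their variances are $O(\sum_{j,k\in S}2^{-|j-k|})=O(J)$. The Borell–TIS inequality [1, Theorem 2.1.1] gives

$$\mathbb P(O_j>A\text{ for all }j\in S)\le e^{-A^2J/C}.\tag{12}$$

Next take $t_j,t_j'\in D_j$, and put $l_j=|t_j-t_j'|$ and $Y_j=G(t_j)-G(t_j')$. For $j\ne k$, the covariance of $Y_j$ and $Y_k$ is a mixed second difference of $\Gamma$. Its norm is at most

$$\frac{Cl_jl_k}{\max(r_j,r_k)}\le C\theta\,2^{-|j-k|}\sqrt{l_jl_k}.$$

For small $\theta$, it follows that $\operatorname{Var}\sum_j\xi_j^\top Y_j\ge\sum_jl_j|\xi_j|^2/C$, with $C$ independent of $S$. Expanding the product and integrating over the $\xi_j$ gives

$$\mathbb E\prod_{j\in S}Z_j\le\prod_{j\in S}Cr_j^{-3d/2}\iint_{D_j^2}|t-t'|^{-d/2}\le C^J .$$

By Markov's inequality,

$$\mathbb P(Z_j>A\text{ for all }j\in S)\le(C/A)^J.\tag{13}$$

Call $j$ *good for $t_0$* if $O_j\le A$ and $Z_j\le A$. If no $j\in(J,3J]$ is good, one of the events in (12) and (13) occurs for one of at most $4^J$ sets $S$. An $r_{3J}$-net of $\bar B_1$ has $O(4^{3dJ})$ points. For a large fixed $A$, the Borel–Cantelli lemma shows that, almost surely for all large $J$, every net point has a good index in $(J,3J]$.

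Now take any $t\in\bar B_1$, its nearest net point, and such a good index $j$. Then $X_\infty(D_j)\subseteq\bar B(X_\infty(t),2A\sqrt{r_j})$. By Cauchy–Schwarz, the occupation density on $D_j$ is positive on a set of volume at least

$$\operatorname{vol}(D_j)^2/\mathcal E(D_j)\gtrsim r_j^{d/2}.$$

Since $L_\infty$ dominates that density, $\{L_\infty>0\}$ fills a fixed fraction of arbitrarily small balls around *every* point of $X_\infty(\bar B_1)$. By Lebesgue's density theorem, almost no point of $\{L_\infty=0\}$ has this property. ∎

**Theorem 3.** *Assume (A1) and (A3), and let $d\ge2$.*

1. *$N$ has exact order $w^{-2d}$ in probability:*
$$\lim_{\epsilon\to0}\liminf_{M\to\infty}\mathbb P\big(\epsilon\le w^{2d}N\le1/\epsilon\big)=1 .$$
2. *If $Mw^{d+4}\to\gamma\in(0,\infty)$, then $w^{2d}N$ converges in distribution to $((d+2)p(\mu))^d\Lambda$, where $0<\Lambda<\infty$ almost surely. Here $\Lambda$ is the local time at zero of the field*
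$$Z(t)=H_\mu t+\frac{d+2}V\sqrt{\frac{p(\mu)}\gamma}\int g(u-t)\,\mathcal W(du),$$
*with $\mathcal W$ a standard white noise on $\mathbb R^d$. That is, $\Lambda=\lim_{R\to\infty}\lim_{\tau\to0}\int_{[-R,R]^d}\chi_\tau(Z(t))\,dt$, with limits in probability.*

*Proof.* The upper bound in part 1 follows from Theorem 2 and Markov's inequality. For the lower bound, it suffices to show that $\mathbb P(w^{2d}N\le\epsilon_M)\to0$ for every sequence $\epsilon_M\to0$.

Write $L=L_{B_2}$. We first claim that, for any centers $c_M\to\mu$ and any constant $C$,

$$I_M(c)=\int\mathbb P\big(\Omega_c,\ \operatorname{dist}(y,X(\bar B_1))\le w,\ L(y)\le C\epsilon_M\big)\,dy\to0.\tag{14}$$

By Lemma 1, $\sup|X|$ has a bounded moment of order $d+1$. So the region $|y|>R$ contributes $O(1/R)$. Fix $\epsilon,\tau>0$. For large $M$, the region $|y|\le R$ contributes at most

$$\int_{B_R}\mathbb P\big(\Omega_c,\ \operatorname{dist}(y,X(\bar B_1))\le w,\ L*\chi_\tau(y)\le2\epsilon\big)dy+\frac1\epsilon\,\mathbb E\Big[\mathbb 1_{\Omega_c}\int_{B_R}|L-L*\chi_\tau|\Big].$$

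Both the distance and $L*\chi_\tau(y)=\int_{B_2}\chi_\tau(y-X(t))dt$ are continuous functionals of $X$. Let $M\to\infty$ using Lemma 6. Then let $\tau\to0$, using Lemma 5 and the $L^1$ convergence of $L_\infty*\chi_\tau$ to $L_\infty$. This gives

$$\limsup_MI_M(c)\le C/R+\mathbb E\operatorname{vol}\{y\in B_R\cap X_\infty(\bar B_1):L_\infty(y)\le3\epsilon\}.$$

By Lemma 7, letting $\epsilon\to0$ and then $R\to\infty$ proves (14).

Cover $\bar B(\mu_w,R\sigma)$ by $O((R\sigma/\ell)^d)$ balls $B(c,\ell)$. On the event in part 3 of Proposition 1, one of them contains a point with $|F|\le d\beta$. Since $d\beta/\ell\lesssim w^2$, its center satisfies $\operatorname{dist}(y_c,X(\bar B_1))\le w$. If also $w^{2d}N\le\epsilon_M$ and $\Omega_c$ holds, then (9) gives $L(y_c)\le C\epsilon_M$.

Both $X$ and $L$ are $\mathcal G_c$-measurable, while $y_c$ has conditional density $O((\ell/\sigma)^d)$ by Lemma 3. The probability that this happens for some center is therefore $O(R^d\max_cI_M(c))$, which tends to zero by (14). Letting $R\to\infty$ proves part 1.

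For part 2 we are in Case II, with $\ell=w/8$. The argument of Lemma 6, together with $\nabla p_w(\mu)=O(w^2)$, shows that $F(\mu+wt)/w$ converges in distribution to $Z$, uniformly on compact sets.

Split $\mu+w[-R,R]^d$ into a fixed number of cubes $c+\ell Q$ with $Q\subseteq B_2$. For each cube, $y_c$ is bounded in probability and has a bounded conditional density. By Lemma 5, $L_Q(y_c)-L_Q*\chi_\tau(y_c)$ tends to zero in probability as $M\to\infty$ and then $\tau\to0$. Summing over the cubes, the same is true of

$$\sum_{\text{modes }z\in\mu+w[-R,R]^d}\eta(z)^d-\int_{[-R,R]^d}\chi_{\tau/8}\big(F(\mu+wt)/w\big)\,dt .$$

The integrals converge in distribution to $\int_{[-R,R]^d}\chi_{\tau/8}(Z(t))\,dt$, jointly for any two values of $\tau$. These limits are therefore Cauchy in probability as $\tau\to0$. By [5, Theorem 3.2], the sum converges in distribution to their limit.

Finally, $\eta/w^2\to1/((d+2)p(\mu))$ uniformly on the box, by Lemma 1. By Proposition 1, the box contains all $N$ modes with probability close to one when $R$ is large. Letting $R\to\infty$ gives the limit law, and part 1 shows that $0<\Lambda<\infty$. ∎

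Theorem 3 makes no distinction between the types of critical point. Although the iterates never stop at a saddle point of $\hat p$ [15], every regular saddle point of $p$ is surrounded by a diverging number of strict local maxima of $\hat p$.

## 6 Conclusion

We studied whether the local maxima found by Epanechnikov Mean Shift represent the clusters of the underlying density. Each regular critical point produces on the order of $w^{-2d}$ modes of the KDE, inside a set of diameter $O_P(1/(Mw^{d+3}))$. With probability bounded away from zero, these modes split a true cluster. Merging end points repairs the algorithm exactly when the vanishing tolerance is of larger order than $1/(Mw^{d+3})$. We have not determined the limiting probability of a split, and we have not treated data-dependent bandwidths or those of smaller order than $M^{-1/(d+4)}$.
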